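\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{\mathcal O}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Worst-Case Query Complexity of the Coordinate-wise Polyhedral Method with Longest-Axis, Unrestricted and Fixed Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyhedral methods elicit a decision maker's preferences by cutting down a polyhedron of candidate parameters. The coordinate-wise polyhedral method (CPM) of Wei, Liu and Xu works in $\R^d$ and makes $d$ orthogonal cuts per major iteration through the center of the minimum enclosing ball. With error-free responses, about $2d^2\ln(1/\epsilon)$ pairwise comparisons suffice to reduce the radius to a fraction $\epsilon$ of its initial value. This guarantee repeats a one-step estimate, and it leaves open whether any run is really so slow. In this paper, we determine the worst case over all initial polytopes for three ways of choosing the cut directions, in exact arithmetic, for $\epsilon\le 1/2$ and large $d$. First, with the longest-axis and Gram--Schmidt rule proposed for CPM, the number of queries is $\Theta(d^2\ln(1/\epsilon))$. One polytope per dimension is hard for all $\epsilon$, and no tie occurs in its run. Second, when any orthonormal bases may be used, the worst case is $(2+o(1))d^2\ln(1/\epsilon)$, so even the leading constant of the known guarantee is optimal. Third, when the basis is never changed, the number is $\Theta(d^{3/2}\ln(1/\epsilon))$, with leading constant $1$ as $d\to\infty$ and $\epsilon\to0$. Following the longest axis therefore makes the worst case slower by a factor of order $\sqrt d$. The same convergence rates hold for piecewise-linear utility functions with fixed breakpoints.
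\end{abstract}

\noindent\textbf{Keywords.} Coordinate-wise polyhedral method, preference elicitation, minimum enclosing ball, minimum outer ellipsoid, lower bound

\section{Introduction}

When a decision maker (DM) has a utility function that is linear in an unknown parameter vector, each answer to a pairwise comparison confines that vector to a halfspace. The polyhedral method of \citet{THS} keeps the intersection of these halfspaces. It designs the next question from the longest axis of an ellipsoid that approximates the intersection, on the principle that one should ask about the direction of greatest uncertainty. \citet{SV} develop a Bayesian counterpart, and \citet{ZGSX} carry the approach over to nonlinear univariate utility functions.

\citet{WLX} introduce a variant with a guaranteed rate, the coordinate-wise polyhedral method (CPM). A major iteration of CPM picks an orthonormal basis of $\R^d$ and makes one cut per basis vector through the center of the minimum enclosing ball (MEB). They prove that the radii of the successive balls satisfy
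\begin{equation}\label{eq:known}
r_k\le (1-1/d)^{k/2}\,r_0
\end{equation}
for every choice of bases. As a concrete choice, they propose to begin with the longest axis of an outer ellipsoid and to complete it by Gram--Schmidt orthogonalization of the canonical basis. Their experiments converge much faster than \eqref{eq:known}. This raises two questions. Can \eqref{eq:known} be improved, at least for the proposed rule? And does the choice of basis affect the rate?

Existing results do not answer these questions. The factor $\sqrt{1-1/d}$ is the MEB radius of one orthant of the unit ball. It appears earlier in the work of \citet[Proposition~4]{BBEKU} on chasing nested convex bodies. It is thus sharp for one step, but an orthant of a ball is no longer a ball, so the example cannot be iterated. The closest lower bound we know is that of \citet{LPV}. They show that cutting through the centroid can incur $\Omega(d^2\log(1/(\epsilon\sqrt d)))$ mistakes in contextual search. There an adversary supplies the directions one at a time. CPM uses a different center and must cut along a whole orthonormal basis, which the proposed rule computes from the polyhedron. \citet{AGZG} give sharp results for simultaneous coordinate cuts through the center of a box. In their scheme the retained set is always a box, whereas in CPM its shape evolves.

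In this paper, we answer both questions in the worst case over initial polytopes. We assume error-free responses and exact arithmetic, and count the queries needed to reach $r_k\le\epsilon r_0$ with $\epsilon\le1/2$. The contributions are the following.

\begin{itemize}
\item \textbf{A matching lower bound for the longest-axis rule.} For every sufficiently large $d$, we construct a polytope on which the proposed rule needs a number of major iterations proportional to $d$ for every halving of the radius. The longest axis is unique throughout and the DM is never indifferent. The rule thus has complexity $\Theta(d^2\ln(1/\epsilon))$ (Theorem~\ref{thm:LA}).

\item \textbf{Optimality of the leading constant.} With suitably chosen bases, the radius can contract by exactly the same factor $1-(1+O(d^{-1/5}))/(2d)$ for any prescribed number of consecutive major iterations. As a guarantee for all bases, \eqref{eq:known} is therefore asymptotically exact (Theorem~\ref{thm:all}).

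\item \textbf{A faster rate with a fixed basis.} If the basis is never changed, the complexity is $\Theta(d^{3/2}\ln(1/\epsilon))$. Our upper and lower bounds hold for every $d\ge2$, and their ratio tends to $1$ as $d\to\infty$ and $\epsilon\to0$ (Theorem~\ref{thm:fix}).
\end{itemize}

Section~\ref{sec:cpm} describes CPM and two geometric tools. Sections~\ref{sec:LA}--\ref{sec:fix} treat the three rules. Section~\ref{sec:PLU} transfers the rates to piecewise-linear utility functions, and Section~\ref{sec:end} discusses the scope of the results. The proofs are collected in the appendix.

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\B(\bm c,r)$ for a closed ball. The canonical basis is $\bm e_1,\dots,\bm e_d$, and $\bm e$ is its sum. The orthogonal projection of $\bm x$ onto a subspace $W$ is $\bm x_W$. All constants implicit in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

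\section{CPM and its worst-case query complexity}\label{sec:cpm}

\subsection{The algorithm and the choice of basis}

A normalized linear utility function of $N$ attributes is determined by a reduced partworth vector $\bm v^*\in\R^d$, where $d=N-1\ge2$. The modeler knows a polytope $\PP^0\ni\bm v^*$. For any hyperplane there is a pairwise comparison that reveals on which side $\bm v^*$ lies \citep[Theorem~3.1]{WLX}. Major iteration $k=0,1,\dots$ of CPM can therefore be described geometrically.
\begin{enumerate}
\item Compute the MEB $\B(\bm c^k,r_k)$ of $\PP^k$.
\item Choose an orthonormal basis of $\R^d$.
\item Use $d$ queries to find a closed orthant $\OO^k$ of this basis, with apex $\bm c^k$, that contains $\bm v^*$. Set $\PP^{k+1}=\PP^k\cap\OO^k$.
\end{enumerate}
We call the resulting sequence a \emph{run}. An iteration is \emph{tie-free} if $\bm v^*$ is interior to $\OO^k$.

\begin{definition}[Basis rules]
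The \emph{unrestricted rule} allows any basis at any iteration. The \emph{fixed rule} always uses the canonical basis. The \emph{longest-axis rule} \citep[Section~3.2]{WLX} applies to full-dimensional $\PP^k$. It computes the minimum outer ellipsoid (MOE), that is, the ellipsoid of least volume that is centered at $\bm c^k$ and contains $\PP^k$. The first basis vector is a longest axis of the MOE. Each later one is the normalized Gram--Schmidt residual of the first $\bm e_j$ outside the span of the vectors already chosen.
\end{definition}

\begin{definition}[Query complexity]
The cost of a run at precision $\epsilon\in(0,1)$ is $d\min\{k: r_k\le\epsilon r_0\}$. We denote by $Q_{\rm all}(d,\epsilon)$, $Q_{\rm fix}(d,\epsilon)$ and $Q_{\rm LA}(d,\epsilon)$ the largest cost of a run in $\R^d$ under the unrestricted, fixed and longest-axis rules, respectively.
\end{definition}

Inequality \eqref{eq:known}, which is established in the proof of Theorem~3.2 of \citet{WLX}, gives
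\begin{equation}\label{eq:upper}
\max\{Q_{\rm fix}(d,\epsilon),Q_{\rm LA}(d,\epsilon)\}\le Q_{\rm all}(d,\epsilon)\le 2d^2\ln(1/\epsilon)+d .
\end{equation}

\subsection{Enclosing balls and orthants over a simplex}

The first tool is the classical optimality condition for the MEB; see \citet[Section~8.7]{MG}.

\begin{lemma}\label{lem:MEB}
A ball $\B(\bm c,r)$ containing a polytope $\PP$ is its MEB if and only if $\bm c$ is a convex combination of points of $\PP$ at distance $r$ from $\bm c$.
\end{lemma}

For the second tool, fix $m<d$ and put
\[
W=\spn\{\bm e_1,\dots,\bm e_m\},\qquad \delta=m^{-1/2}.
\]
Let $\bm w_0,\dots,\bm w_m\in W$ be the vertices of a regular simplex $\Sigma$, with $\|\bm w_i\|=1$ and $\ip{\bm w_i}{\bm w_j}=-\delta^2$ for $i\ne j$. They satisfy $\sum_i\bm w_i=0$ and $\frac m{m+1}\sum_i\bm w_i\bm w_i^\top=\bm I_W$, the projector onto $W$. After an orthogonal transformation of $W$ we may assume that
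\begin{equation}\label{eq:flag}
\spn\{\bm w_1-\bm w_0,\dots,\bm w_l-\bm w_0\}=\spn\{\bm e_1,\dots,\bm e_l\},\qquad l=1,\dots,m .
\end{equation}

\begin{lemma}\label{lem:simplex}
For a unit vector $\bm f\perp W$, let $\bm u_i(\bm f)=(\bm w_i+\delta\bm f)/\sqrt{1+\delta^2}$.
\begin{enumerate}
\item[(i)] The vectors $\bm u_0(\bm f),\dots,\bm u_m(\bm f)$ form an orthonormal basis of $W\oplus\R\bm f$.
\item[(ii)] If $\bm w\in W$ and $\ip{\bm w_i}{\bm w}+\delta^2h\ge0$ for all $i$, then $\|\bm w\|\le h$.
\item[(iii)] Suppose $\bm f\in\{\bm e_{m+1},\dots,\bm e_d\}$. Up to signs, the Gram--Schmidt completion of $\bm u_0(\bm f)$ consists of $\bm u_0(\bm f),\dots,\bm u_m(\bm f)$ and the vectors $\bm e_j\neq\bm f$ with $j>m$.
\end{enumerate}
\end{lemma}

Both quadratic lower bounds rest on part (i). An orthant can retain a translate of the whole simplex $\Sigma$, and the translation has length only $\delta$. Its direction $\bm f$ is arbitrary in $W^\perp$. If successive directions are orthogonal, then $k$ translations have total length $\delta\sqrt k$, which stays bounded for about $m$ iterations. The remaining work is to find one initial polytope whose enclosing balls, and for the longest-axis rule also its ellipsoids, follow this plan.

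\section{CPM with the longest-axis rule}\label{sec:LA}

\subsection{The initial polytope}

Let $\kappa\in(0,1/6]$ be a small absolute constant and let $d$ be large. Put
\[
n=\lfloor\kappa d\rfloor,\qquad m=d-3n,\qquad \rho=2^{-1/n},\qquad F=W^\perp .
\]
Label the vectors $\bm e_{m+1},\dots,\bm e_d$ as
\[
\mathcal F=\{\bm f_i^\sigma: i=0,\dots,n-1,\ \sigma=0,1,2\},
\]
and read the index $i$ modulo $n$. Let $\bm\Pi$ be the orthogonal map that fixes $W$ pointwise and sends $\bm f^\sigma_i$ to $\bm f^\sigma_{i+1}$. Put $\bm T=\rho\bm\Pi$, so that $\bm T^n=\bm I/2$. The true partworth vector is $\bm v^*=0$.

For $i=0,\dots,n-1$ let $\xi_i=2\delta\rho^{i+1}\in[\delta,2\delta)$. The intended centers are
\[
\bm c=-\sum_{i,\sigma}\xi_i\bm f_i^\sigma,\qquad \bm c^k=\bm T^k\bm c\quad(k\in\mathbb Z).
\]
Since $\rho\xi_{i-1}=\xi_i$ for $1\le i\le n-1$ and $\xi_{n-1}=\delta$, they satisfy
\begin{equation}\label{eq:step}
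\bm c^{k+1}-\bm c^k=\delta\rho^{k+1}(\bm f_k^0+\bm f_k^1+\bm f_k^2).
\end{equation}
The intended orthants are
\begin{equation}\label{eq:orth}
\OO^k=\big\{\bm x:\ \ip{\bm w_i+\delta\bm f^0_k}{\bm x-\bm c^k}\ge0\ \ (0\le i\le m),\quad \ip{\bm f}{\bm x-\bm c^k}\ge0\ \ (\bm f\in\mathcal F)\big\}=\bm T^k\OO^0 .
\end{equation}
The inequality for $\bm f=\bm f_k^0$ follows by summing the first $m+1$ inequalities. Hence $\OO^k$ is an orthant of the basis in Lemma~\ref{lem:simplex}(iii).

We next build an ellipsoid whose longest axis is exactly $\bm u_0(\bm f^0_0)$. Write
\[
\bm g=\bm f_0^0,\qquad \bm p=\bm f^1_{n-1},\qquad \bm q=\bm f^2_{n-1},\qquad \beta=\delta(1+2\xi_0),
\]
and define a linear map $\bm Y:F\to F$ by
\begin{align*}
\bm Y\bm f_i^\sigma&=(\tfrac12+\xi_i)\bm f_i^\sigma-\delta(\bm p+\bm q)\qquad\text{for }\bm f_i^\sigma\notin\{\bm p,\bm q\},\\
\bm Y\bm p&=(\tfrac12+\delta)\bm p-\delta\bm q+\beta\bm g,\\
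\bm Y\bm q&=(\tfrac12+\delta)\bm q-\delta\bm p+\beta\bm g .
\end{align*}
Let $\mu=(\frac12+\xi_0)^2+2\beta^2$, which lies in $(\frac14,\frac12)$ for large $d$. Choose $a\in(0,4\delta]$ such that
\begin{equation}\label{eq:a}
\mu(a+\delta)(1-\delta a)=\delta .
\end{equation}
This is possible because the left side is less than $\delta$ at $a=0$ and, for $m\ge20$, at least $\delta$ at $a=4\delta$. Define the linear map $\bm A$ by
\[
\bm A\bm x=\bm x_W+\bm Y\bm x_F+a\ip{\bm g}{\bm Y\bm x_F}\bm w_0 .
\]
Finally, with $\mathcal T=\{\bm w_0,\dots,\bm w_m\}\cup\mathcal F$, let
\begin{equation}\label{eq:P0}
\mathcal S=\bm c+\bm A\mathcal T,\qquad \mathcal E=\bm c+\bm A\,\B(0,1),\qquad
\PP^0=\conv\Big(\{0\}\cup\bigcup_{j=0}^{n-1}\bm T^j\mathcal S\Big).
\end{equation}

The points $\bm c+\bm w_i$ will support the MEB. The other points of $\mathcal S$ lie well inside that ball and serve to shape the MOE. The terms $-\delta\bm p$ and $-\delta\bm q$ place them outside $\OO^0$, so that they are removed once they have been used. The number $a$ tilts the ellipsoid in the plane of $\bm w_0$ and $\bm g$, and $\beta$ keeps the longest axis in that plane.

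\subsection{Enclosing balls and ellipsoids along the run}

In the next two statements, $\kappa$ is sufficiently small and $d$ is sufficiently large given $\kappa$.

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item[(i)] The origin is interior to every $\OO^k$, and $\bm T^j\mathcal S\subset\OO^k$ whenever $j>k$.
\item[(ii)] $\mathcal E$ is the unique ellipsoid of least volume that is centered at $\bm c$ and contains $\mathcal S$.
\item[(iii)] $\mathcal E$ has a unique longest axis, and its direction is $\bm u_0(\bm g)$.
\end{enumerate}
\end{lemma}

Cuts create new vertices, which could in principle displace the ball or the ellipsoid. The following proposition rules this out for all iterations at once.

\begin{proposition}[Containment]\label{prop:contain}
Let $\mathcal K$ be the convex cone generated by $\PP^0$. Then
\[
\mathcal K\cap\OO^{-1}\subset\B(\bm c,1)\cap\mathcal E .
\]
\end{proposition}

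\begin{theorem}[Complexity of the longest-axis rule]\label{thm:LA}
There are absolute constants $\kappa>0$ and $d_0$ with the following property. For $d\ge d_0$, the polytope \eqref{eq:P0} is full-dimensional and has at most $d^2$ vertices. In the run of the longest-axis rule from this polytope with $\bm v^*=0$, every MOE has a unique longest axis, every iteration is tie-free, and
\[
r_k=2^{-k/\lfloor\kappa d\rfloor},\qquad \|\bm c^k-\bm v^*\|\ge\sqrt\kappa\,r_k\qquad\text{for all }k\ge0 .
\]
Consequently $Q_{\rm LA}(d,\epsilon)=\Theta(d^2\ln(1/\epsilon))$ for $d\ge d_0$ and $0<\epsilon\le1/2$.
\end{theorem}

\begin{remark}
The bound on $\|\bm c^k-\bm v^*\|$ shows that the point estimate of CPM converges as slowly as the radius. A different stopping criterion would therefore not help.
\end{remark}

\section{CPM with unrestricted bases}\label{sec:all}

The construction above spends a fixed fraction of the dimensions on moving the center. To match the constant in \eqref{eq:known}, the simplex must occupy $d-o(d)$ dimensions. The center then has to take many more than $d$ steps in the remaining $o(d)$ dimensions, and these steps must still add up as if they were orthogonal. This turns out to be possible because only the partial sums of the steps matter.

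\begin{definition}[Staircase]
Let $\rho,\eta\in(0,1)$ and let $\bm t_0,\bm t_1,\dots$ be unit vectors in a Euclidean space $F$. For $0\le j\le\infty$ put $\bm z_j=\sum_{l<j}\rho^{l+1}\bm t_l$, and let $\rho^\infty=0$. The sequence is a \emph{$(\rho,\eta)$-staircase} if the following hold for each finite $k\ge0$.
\begin{enumerate}
\item[(a)] $|\ip{\bm t_k}{\bm z_j-\bm z_{k+1}}|\le\min\{\eta\rho^{k+1},\ \rho^{k+1}-\rho^j\}$ for $k<j\le\infty$.
\item[(b)] There is an orthonormal basis $\mathcal G_k\ni\bm t_k$ of $F$ in which $\bm z_j-\bm z_k$ has nonnegative coordinates for all $j>k$, and positive coordinates for $j=\infty$.
\end{enumerate}
\end{definition}

\begin{proposition}[Staircases in low dimension]\label{prop:stair}
Let $p\ge67$ be prime, let $\eta=2/\sqrt p$, and suppose $1/2\le\rho^{2p^2}\le1-\eta$. Then there is a $(\rho,\eta)$-staircase in dimension $8p^2-4p$.
\end{proposition}

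The construction is explicit. It uses the mutually unbiased bases of \citet{Iv} to pass through the same subspace many times with little interference.

\begin{proposition}[From a staircase to a run]\label{prop:realize}
Suppose $F$ contains a $(\rho,\eta)$-staircase. Put $\lambda=1-\rho^2$, and let the positive integer $m$ satisfy
\begin{equation}\label{eq:m}
(1+2\eta)/m\le\lambda(1-4\lambda).
\end{equation}
Then for every $K$ there is a run in dimension $m+\dim F+2$ whose first $K$ iterations are tie-free and which has $r_k=\rho^k$ for $0\le k\le K$.
\end{proposition}

Taking $p$ of order $d^{2/5}$ gives the following.

\begin{theorem}[Optimality of the leading constant]\label{thm:all}
For every sufficiently large $d$ there is a number
\[
\rho_d=1-\frac{1+O(d^{-1/5})}{2d}
\]
such that, for every $K$, some run of the unrestricted rule in $\R^d$ has $r_k=\rho_d^k$ for $0\le k\le K$. The initial polytope may depend on $K$. Consequently, uniformly in $0<\epsilon\le1/2$,
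\[
Q_{\rm all}(d,\epsilon)=\big(2+O(d^{-1/5})\big)\,d^2\ln(1/\epsilon).
\]
\end{theorem}

\section{CPM with a fixed basis}\label{sec:fix}

\subsection{An improved rate of convergence}

The slow runs above need a basis that keeps turning. With a fixed basis there are two possibilities for each coordinate. While its answers agree, the center moves monotonically in that coordinate, so its steps accumulate in the $\ell_1$ norm. Once an answer changes, the range of that coordinate collapses to the length of the last step. The next proposition combines the two cases.

\begin{proposition}\label{prop:fix}
Consider a run of the fixed rule with $r_0>0$, and let $L>0$. If $r_K\ge e^{-L}r_0$, then
\[
K\le\sqrt d\,\big(L+\sqrt{2L}+1\big)+2L+\tfrac12e^{2L}.
\]
\end{proposition}

\subsection{A matching example}

\begin{proposition}\label{prop:example}
Let $d\ge2$, $s=\sqrt{d-1}$ and $\bm b=-\frac{s+1}{d}\bm e$. Start the fixed rule from the simplex $\PP^0=\conv\{0,\bm b+\bm e_1,\dots,\bm b+\bm e_d\}$ with $\bm v^*=0$. Then every iteration is tie-free and $r_k=\big(\frac s{s+1}\big)^kr_0$ for all $k$.
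\end{proposition}

For instance, with $d=101$ this simplex contracts by exactly $10/11\approx0.909$ per major iteration, while the factor in \eqref{eq:known} is about $0.995$.

\begin{theorem}[Complexity of the fixed rule]\label{thm:fix}
Let $d\ge2$, $0<\epsilon<1$ and $\Lambda=\ln\min\{d,1/\epsilon\}$. Then
\[
\sqrt{1-\frac1d}\ \le\ \frac{Q_{\rm fix}(d,\epsilon)}{d^{3/2}\ln(1/\epsilon)}\ \le\ 1+\frac4{\sqrt\Lambda}+\frac{20}\Lambda .
\]
In particular, $Q_{\rm LA}(d,\epsilon)/Q_{\rm fix}(d,\epsilon)=\Theta(\sqrt d)$ for $d\ge d_0$ and $0<\epsilon\le1/2$.
\end{theorem}

\section{Univariate piecewise-linear utility functions}\label{sec:PLU}

Fix $d+2$ breakpoints. A normalized nondecreasing piecewise-linear utility function $u_{\bm v}$ is determined by the vector $\bm v\in\R^d$ of its first $d$ increments. Algorithm~2 of \citet{WLX} runs CPM on this vector by means of comparisons of lotteries. Let
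\[
\mathrm{err}_k=\sup_{\bm v\in\PP^k}\mathrm{dist}(u_{\bm v},u_{\bm v^*}),
\]
where $\mathrm{dist}$ is either the Kantorovich distance $\int|u-u'|$ or the Kolmogorov distance $\sup|u-u'|$. For a given basis rule, let $\varrho$ be the infimum of the numbers $s>0$ for which $\mathrm{err}_k\le Cr_0s^k$ holds for all $k$ in all runs. Here $C$ may depend on $s$ and on the breakpoints. Theorem~4.2 of \citet{WLX} gives $\varrho\le\sqrt{1-1/d}$.

\begin{corollary}\label{cor:PLU}
For either distance and any fixed breakpoints, as $d\to\infty$,
\[
1-\varrho_{\rm LA}=\Theta(1/d),\qquad 1-\varrho_{\rm all}=\frac{1+o(1)}{2d},\qquad 1-\varrho_{\rm fix}=\frac{1+o(1)}{\sqrt d}.
\]
\end{corollary}

\section{Concluding remarks}\label{sec:end}

The convergence guarantee of \citet{WLX} has the right order for their longest-axis rule and the right leading constant for unrestricted bases. For a fixed basis it can be improved by a factor of order $\sqrt d$, and by no more.

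Three points delimit these results. First, they concern CPM and not preference elicitation in general. Bisecting a bounding cube in each coordinate needs only $d\lceil\log_2(\sqrt d/\epsilon)\rceil$ queries. Second, the quadratic lower bounds use specially built polytopes in high dimension, and we have not optimized $\kappa$ or $d_0$. They do not conflict with the good performance observed on problems with a few attributes. We also make no claim that the run in Theorem~\ref{thm:LA} is stable under rounding. Third, that theorem concerns the Gram--Schmidt completion. \citet{WLX} also describe a completion by recursive projection, and they use a rotation in their experiments. We have not determined the worst case of those two variants.

\appendix
\section{Appendix: proofs}

\subsection{Proof of Lemma~\ref{lem:simplex}}

Part (i) follows from $\ip{\bm w_i+\delta\bm f}{\bm w_j+\delta\bm f}=0$ for $i\ne j$.

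For (ii), write $\bm w=\frac m{m+1}\sum_i(\ip{\bm w_i}{\bm w}+\delta^2h)\bm w_i$. The coefficients are nonnegative and sum to $h$.

For (iii), abbreviate $\bm u_i=\bm u_i(\bm f)$. By \eqref{eq:flag},
\[
\spn\{\bm u_0,\dots,\bm u_l\}=\spn\{\bm u_0,\bm e_1,\dots,\bm e_l\}\qquad(0\le l\le m).
\]
Suppose $\pm\bm u_0,\dots,\pm\bm u_l$ have been chosen and $l<m$. The first canonical vector outside their span is then $\bm e_{l+1}$, and its residual is a multiple of $\bm u_{l+1}$. After $m+1$ choices the span is $W\oplus\R\bm f$. The canonical vectors outside this span are orthogonal to it, so they are chosen unchanged. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:design}}

We first record some estimates, whose implicit constants do not depend on $\kappa$. We have $n\delta^2=n/m\le2\kappa$. In the basis $\mathcal F$, the matrix $\bm R=\bm Y-\bm I/2$ has at most three nonzero entries per column, each of size $O(\delta)$. Its Frobenius norm is therefore $O(\sqrt\kappa)$. Hence $\bm A$ is within $O(\sqrt\kappa)$ of $\bm I_W+\frac12\bm I_F$ in operator norm. For small $\kappa$ we obtain
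\begin{equation}\label{eq:small}
\|\bm Y\|<1,\qquad\|\bm A\|\le2,\qquad\|\bm A^{-1}\|\le3,\qquad\|\bm c\|=O(\sqrt\kappa).
\end{equation}

Part (i). All coordinates of $\bm c^k$ in $\mathcal F$ are negative, so the origin satisfies the inequalities in \eqref{eq:orth} strictly. For the second claim it suffices, after applying a power of $\bm T$, to prove $\mathcal S\subset\OO^{-j}$ for $j\ge1$. Let $\bm x=\bm c+\bm A\bm t\in\mathcal S$. By \eqref{eq:step},
\[
\bm x-\bm c^{-1}=\bm A\bm t+\delta(\bm f^0_{n-1}+\bm p+\bm q).
\]
This vector has nonnegative coordinates in $\mathcal F$, and its coordinate along $\bm f^0_{-1}$ is at least $\delta$. For $j\ge2$, \eqref{eq:step} shows that $\bm c^{-1}-\bm c^{-j}$ has nonnegative coordinates, and that the one along $\bm f^0_{-j}$ is at least $\delta\rho^{1-j}\ge\delta$. Thus, for every $j\ge1$, the vector $\bm x-\bm c^{-j}$ has nonnegative coordinates in $\mathcal F$ and $\ip{\bm f^0_{-j}}{\bm x-\bm c^{-j}}\ge\delta$. Moreover, $\bm x_W$ is either some $\bm w_l$ or a point of the segment $[0,\bm w_0]$. So $\ip{\bm w_i}{\bm x}\ge-\delta^2$ for all $i$, and $\bm x\in\OO^{-j}$.

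Part (ii). We use the standard sufficiency argument for the optimality condition of \citet{John}. Every ellipsoid centered at $\bm c$ has the form $\{\bm c+\bm A\bm x:\bm x^\top\bm H\bm x\le1\}$ with $\bm H$ positive definite. Its volume is $(\det\bm H)^{-1/2}$ times that of $\mathcal E$. If it contains $\mathcal S$, then
\[
\operatorname{tr}\bm H=\frac m{m+1}\sum_i\bm w_i^\top\bm H\bm w_i+\sum_{\bm f\in\mathcal F}\bm f^\top\bm H\bm f\le d .
\]
The arithmetic--geometric mean inequality gives $\det\bm H\le1$, with equality only for $\bm H=\bm I$.

Part (iii). The axes of $\mathcal E$ are the eigenvectors of $\bm A\bm A^\top$. By the choice of $\beta$,
\[
\bm Y\bm Y^\top\bm g=(\tfrac12+\xi_0)\bm Y\bm g+\beta(\bm Y\bm p+\bm Y\bm q)
=\mu\bm g+\big(\tfrac\beta2-\delta(\tfrac12+\xi_0)\big)(\bm p+\bm q)=\mu\bm g .
\]
Hence $\bm Y\bm Y^\top=\mu\bm g\bm g^\top+\bm Y'$, where $\bm Y'$ acts on $F\cap\bm g^\perp$ and has norm less than $1$. It follows that
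\[
\bm A\bm A^\top=\bm I_W+\mu(\bm g+a\bm w_0)(\bm g+a\bm w_0)^\top+\bm Y' .
\]
The plane spanned by $\bm w_0$ and $\bm g$ is invariant, and all eigenvalues on its orthogonal complement are at most $1$. On the plane the matrix is
\[
\begin{pmatrix}1+\mu a^2&\mu a\\ \mu a&\mu\end{pmatrix}.
\]
Equation \eqref{eq:a} says that $(1,\delta)^\top$ is an eigenvector, with eigenvalue $1+\mu a(a+\delta)>1$. The determinant is $\mu<1$, so the other eigenvalue is less than $1$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:contain}}

Let $N(\bm x)$ denote either $\|\bm x\|$ or $\|\bm A^{-1}\bm x\|$. We must prove $N(\bm x-\bm c)\le1$ on $\mathcal K\cap\OO^{-1}$. Since $\bm\Pi$ permutes $\mathcal T$, the cone $\mathcal K$ is generated by the points
\[
\bm y_{j,\bm t}=\bm\Pi^j(\bm c+\bm A\bm\Pi^{-j}\bm t),\qquad 0\le j<n,\quad\bm t\in\mathcal T .
\]
We call $\bm t$ the \emph{type} of $\bm y_{j,\bm t}$ and write $[j]=\min\{j,n-j\}$. Steps 1 and 2 show that a generator can leave the $N$-ball only by an amount that is small compared with its violation of the cuts. Step 3 shows that different types are far apart, so that mixing them moves a point inward.

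\medskip\noindent\underline{Step 1.} There is an absolute constant $C_1$ such that
\begin{equation}\label{eq:S1}
N(\bm y_{j,\bm t}-\bm c)^2\le1+C_1\delta^2[j].
\end{equation}
Let
\[
\bm h=\bm y_{j,\bm t}-\bm y_{0,\bm t}=(\bm\Pi^j\bm c-\bm c)+(\bm\Pi^j\bm A\bm\Pi^{-j}\bm t-\bm A\bm t).
\]
We take $\ell_1$ and $\ell_\infty$ norms with respect to the orthonormal system $\{\bm w_0\}\cup\mathcal F$. The numbers $\xi_i$ are monotone and lie in $[\delta,2\delta]$. Hence $\|\bm\Pi\bm c-\bm c\|_1\le6\delta$, and so $\|\bm\Pi^j\bm c-\bm c\|_1\le6\delta[j]$. Also $\|\bm\Pi^j\bm c-\bm c\|_\infty\le\delta$. The second term of $\bm h$ vanishes if $j=0$ or $\bm t\in W$. For $\bm f\in\mathcal F$, the vector $\bm A\bm f-\bm f/2$ has at most four nonzero coordinates, each $O(\delta)$. Therefore
\[
\|\bm h\|_1=O(\delta[j]),\qquad\|\bm h\|_\infty=O(\delta),\qquad N(\bm h)^2=O(\delta^2[j]).
\]
In addition, $\ip{\bm t}{\bm h}=0$. Indeed, $\bm h\in F$ if $\bm t\in W$, and $\ip{\bm t}{\bm y_{j,\bm t}}=\frac12$ for all $j$ if $\bm t\in\mathcal F$.

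Now $\bm y_{j,\bm t}-\bm c=\bm A\bm t+\bm h$ and $N(\bm A\bm t)\le1$. So it remains to show that the cross term in $N(\bm A\bm t+\bm h)^2$ is $O(\delta\|\bm h\|_1)$.

For the Euclidean norm, the cross term is twice $\ip{\bm A\bm t}{\bm h}$. This is $0$ if $\bm t\in W$, and it is $\ip{\bm A\bm t-\bm t/2}{\bm h}=O(\delta\|\bm h\|_1)$ if $\bm t\in\mathcal F$.

For the other norm, the cross term is twice $\ip{\bm t}{\bm A^{-1}\bm h}$, where
\[
\bm A^{-1}\bm h=\bm h_W-a\ip{\bm g}{\bm h}\bm w_0+\bm h',\qquad\bm h'=\bm Y^{-1}\bm h_F .
\]
If $\bm t\in W$, then $\bm h_W=0$ and $|\ip{\bm t}{\bm A^{-1}\bm h}|\le a\|\bm h\|_1$. Suppose $\bm t\in\mathcal F$. We have $\bm h'/2+\bm R\bm h'=\bm h_F$ and $\|\bm R\bm h'\|_1=O(\delta\|\bm h'\|_1)$. For large $d$ this gives $\|\bm h'\|_1\le4\|\bm h\|_1$. Since $\ip{\bm t}{\bm h_F}=0$, we obtain $\ip{\bm t}{\bm h'}=-2\ip{\bm t}{\bm R\bm h'}=O(\delta\|\bm h\|_1)$. This proves \eqref{eq:S1}.

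\medskip\noindent\underline{Step 2.} For each type $\bm t$ there is a linear functional $\ell_{\bm t}$ such that $\ell_{\bm t}\le1$ on $\OO^{-1}$ and
\begin{equation}\label{eq:S2}
\ell_{\bm t}(\bm y_{j,\bm t'})\ge1+\frac{[j]}{10n}-\frac{C_2}{n\delta}\,\mathbf 1_{\{\bm t'\ne\bm t\}}
\end{equation}
for all $j$ and $\bm t'$, where $C_2$ is an absolute constant.

With indices modulo $n$, the ratio $\xi_{i-j}/\xi_i$ equals $\rho^{-j}$ for $i\ge j$ and $\rho^{-j}/2$ for $i<j$. Therefore
\[
\frac1n\sum_{i=0}^{n-1}\frac{\xi_{i-j}}{\xi_i}=\varphi(j/n),\qquad\varphi(u)=2^u(1-u/2).
\]
The function $\varphi$ is concave on $[0,1]$, with $\varphi(0)=\varphi(1)=1$ and $\varphi(\frac12)>1.06$. Hence $\varphi(j/n)\ge1+[j]/(9n)$.

If $\bm t=\bm w_l$, define
\[
\ell_{\bm t}(\bm x)=\frac1{n+1}\Big(\ip{\bm w_l}{\bm x}-\sum_{i=0}^{n-1}\frac{\ip{\bm f_i^0}{\bm x}}{\xi_i}\Big).
\]
On $\OO^{-1}$ we have $-\ip{\bm f^0_i}{\bm x}/\xi_i\le1$ for $i\le n-2$. Summing the inequalities $\ip{\bm w_i+\delta\bm f^0_{n-1}}{\bm x-\bm c^{-1}}\ge0$ over $i\ne l$ gives $\ip{\bm w_l}{\bm x}-\ip{\bm f^0_{n-1}}{\bm x}/\delta\le2$. Since $\xi_{n-1}=\delta$, it follows that $\ell_{\bm t}\le1$ on $\OO^{-1}$. For $n\ge9$,
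\[
\ell_{\bm t}(\bm y_{j,\bm t})=\frac{1+n\varphi(j/n)}{n+1}\ge1+\frac{[j]}{10n}.
\]

If $\bm t\in\mathcal F$, choose $\sigma\in\{1,2\}$ different from the superscript of $\bm t$, and define
\[
\ell_{\bm t}(\bm x)=\frac1n\sum_{i=0}^{n-1}\frac{\ip{\bm f_i^\sigma}{\bm x}}{\ip{\bm f_i^\sigma}{\bm c^{-1}}}.
\]
The denominators equal $-\xi_{i+1}/\rho<0$, so $\ell_{\bm t}\le1$ on $\OO^{-1}$. By the definition of $\bm Y$, the points $\bm y_{j,\bm t}$ and $\bm\Pi^j\bm c^{-1}$ have the same coordinates along $\bm f_0^\sigma,\dots,\bm f^\sigma_{n-1}$. Thus $\ell_{\bm t}(\bm y_{j,\bm t})=\varphi(j/n)$.

This proves \eqref{eq:S2} for $\bm t'=\bm t$. In general, the $W$-part of $\bm y_{j,\bm t'}-\bm y_{j,\bm t}$ has norm at most $2$, and its $F$-part has $\ell_1$ norm $O(1)$. All coefficients in the two formulas for $\ell_{\bm t}$ have absolute value at most $1/(n\delta)$. This gives \eqref{eq:S2} for $\bm t'\ne\bm t$.

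\medskip\noindent\underline{Step 3.} The point $\bm y_{j,\bm t}$ is within $O(\sqrt\kappa)$ of $\bm t$ if $\bm t\in W$, and of $\bm t/2$ if $\bm t\in\mathcal F$. These reference points are at mutual distance at least $1/\sqrt2$. Using \eqref{eq:small} and $n\delta^2\le2\kappa$, we fix $\kappa$ so small that
\begin{equation}\label{eq:S3}
N(\bm y_{j,\bm t}-\bm y_{j',\bm t'})\ge\tfrac14\quad(\bm t\ne\bm t'),\qquad N(\bm c)\le\tfrac12,\qquad C_1\delta^2\le\frac1{10n}.
\end{equation}
Since $n\delta\to\infty$ with $d$, we may also assume $C_2/(n\delta)\le1/96$.

\medskip\noindent\underline{Step 4.} Let $\bm x\in\mathcal K\cap\OO^{-1}$. Write $\bm x=M\bar{\bm x}$, where $M\ge0$ and $\bar{\bm x}=\mathbb E\,\bm y$ for a random generator $\bm y=\bm y_{j,\bm t}$. Let $\bm t^*$ be a most likely type, let $1-\theta$ be its probability, and put $D=\mathbb E\,[j]$. An independent copy $\bm y'$ has the same type as $\bm y$ with probability at most $1-\theta$. As $N$ comes from an inner product, \eqref{eq:S1} and \eqref{eq:S3} give
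\[
N(\bar{\bm x}-\bm c)^2=\mathbb E\,N(\bm y-\bm c)^2-\tfrac12\mathbb E\,N(\bm y-\bm y')^2\le1+\frac D{10n}-\frac\theta{32}.
\]
Since $s\le(1+s^2)/2$ for all $s$,
\begin{equation}\label{eq:S4}
N(\bar{\bm x}-\bm c)\le1+\frac D{20n}-\frac\theta{64}.
\end{equation}
Put $L=\ell_{\bm t^*}(\bar{\bm x})$. By \eqref{eq:S2}, $L-1\ge D/(10n)-\theta/96$. In particular $L>0$, and
\[
L-\tfrac12|L-1|=1+\min\big\{\tfrac12(L-1),\tfrac32(L-1)\big\}\ge1+\frac D{20n}-\frac\theta{64}.
\]
Together with \eqref{eq:S4}, this yields
\[
N(\bar{\bm x}/L-\bm c)\le\frac{N(\bar{\bm x}-\bm c)+|L-1|\,N(\bm c)}{L}\le1 .
\]
Finally, $ML=\ell_{\bm t^*}(\bm x)\le1$, so $\bm x$ lies on the segment from $0$ to $\bar{\bm x}/L$. Both ends are within $N$-distance $1$ of $\bm c$, and hence so is $\bm x$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:LA}}

The polytope $\PP^0$ has at most $n(d+1)+1\le d^2$ vertices. It contains $\mathcal S$, which consists of $d+1$ affinely independent points. Because $\bm T^n=\bm I/2$ and $0\in\PP^0$, we have $\bm T^k\mathcal S\subset\PP^0$ for all $k\ge0$, and $\bm T\mathcal K=\mathcal K$. Lemma~\ref{lem:design}(i) gives $\PP^0\subset\OO^{-1}$.

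Suppose that the first $k\ge0$ iterations have retained the orthants $\OO^0,\dots,\OO^{k-1}$ of \eqref{eq:orth}. By Lemma~\ref{lem:design}(i) and Proposition~\ref{prop:contain},
\[
\bm T^k\mathcal S\ \subset\ \PP^k\ \subset\ \mathcal K\cap\OO^{k-1}=\bm T^k(\mathcal K\cap\OO^{-1})\ \subset\ \B(\bm c^k,\rho^k)\cap\bm T^k\mathcal E .
\]
The points $\bm c^k+\rho^k\bm w_i$ belong to $\bm T^k\mathcal S$ and have mean $\bm c^k$. By Lemma~\ref{lem:MEB}, the MEB of $\PP^k$ is $\B(\bm c^k,\rho^k)$. By Lemma~\ref{lem:design}(ii) and (iii), its MOE is $\bm T^k\mathcal E$, with unique longest axis $\bm u_0(\bm f_k^0)$. By Lemma~\ref{lem:simplex}(iii), the rule selects the basis of $\OO^k$ up to signs. Since $\bm v^*$ is interior to $\OO^k$, this orthant is retained. The induction is complete.

Thus $r_k=\rho^k$. For large $d$ we also have $\|\bm c^k\|/r_k=\|\bm c\|\ge\delta\sqrt{3n}\ge\sqrt\kappa$. The cost of the run is at least $dn\log_2(1/\epsilon)$, and \eqref{eq:upper} is the matching upper bound. \hfill$\Box$

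\subsection{Proof of Proposition~\ref{prop:stair}}

\underline{Construction.} For $a,b\in\mathbb Z_p$, consider the vector of $\mathbb C^p$ with entries
\[
p^{-1/2}\exp\big(2\pi\mathrm i(ax^2+bx)/p\big),\qquad x\in\mathbb Z_p .
\]
For fixed $a$ these vectors are orthonormal. Two of them with different $a$ have an inner product of modulus $p^{-1/2}$, because a nondegenerate quadratic Gauss sum has modulus $\sqrt p$. Adjoin their multiples by $\mathrm i$ and identify $\mathbb C^p$ with $\R^{2p}$. We obtain $p$ orthonormal bases of $\R^{2p}$, indexed by $a$, such that vectors from different bases have inner product at most $p^{-1/2}$ in absolute value.

Divide the indices $k\ge0$ into consecutive \emph{blocks} of length $p$, numbered $b=0,1,\dots$. Divide the blocks into consecutive \emph{groups} of $2p$ blocks, numbered $G=0,1,\dots$. A group contains $J=2p^2$ indices. To each block $b$ we attach two unit vectors.
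\begin{itemize}
\item The vectors $\bm\psi_b\in\R^{2p}\oplus\R^{2p}$ of group $G$ list, in a fixed order, the basis with $a=G\bmod p$. They are placed in the first summand if $G$ is even and in the second if $G$ is odd.
\item The vector $\bm\chi_b\in\R^{4p^2}$ is the canonical vector with index $b\bmod4p^2$.
\end{itemize}
Both sequences have period $4p^2$. Since $p$ is odd, $G\bmod2$ and $G\bmod p$ determine $G\bmod2p$. Hence
\begin{equation}\label{eq:coh}
\ip{\bm\chi_b}{\bm\chi_{b'}}=0\quad\text{and}\quad|\ip{\bm\psi_b}{\bm\psi_{b'}}|\le p^{-1/2}\qquad\text{if }b\not\equiv b'\pmod{4p^2}.
\end{equation}

Let $\bm\nu=(\nu_0,\dots,\nu_{p-1})$ be the unit vector in the direction of $(1,\rho,\dots,\rho^{p-1})$. Let $\bm\omega_0,\dots,\bm\omega_{p-1}$ be the projections of the canonical vectors of $\R^p$ onto $\bm\nu^\perp$. Then $\ip{\bm\omega_i}{\bm\omega_{i'}}=\mathbf 1_{\{i=i'\}}-\nu_i\nu_{i'}$. In the space $F=(\bm\nu^\perp\otimes\R^{4p})\oplus\R^{4p^2}$, which has dimension $8p^2-4p$, define
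\[
\bm t_{pb+i}=\bm\omega_i\otimes\bm\psi_b+\nu_i\bm\chi_b,\qquad0\le i<p .
\]
The vectors $\bm t_k$ of one block are orthonormal. Within two consecutive groups, the $\bm\psi_b$ are mutually orthogonal and so are the $\bm\chi_b$. Therefore the $2J$ vectors $\bm t_k$ of any two consecutive groups are orthonormal.

\medskip\noindent\underline{Property (a).} Let $k=pb+i$. We split the sum
\[
\ip{\bm t_k}{\bm z_j-\bm z_{k+1}}=\sum_{k<l<j}\rho^{l+1}\ip{\bm t_k}{\bm t_l}
\]
according to the block $b'$ of $l$.

In the blocks $b'\equiv b\pmod{4p^2}$, only the indices $l\equiv k\pmod{4p^3}$ contribute. We have $\rho^{4p^3}\le(1-\eta)^{2p}\le e^{-4\sqrt p}$. So their total lies between $0$ and $\rho^{k+1}/(e^{4\sqrt p}-1)\le p^{-1/2}\rho^{k+1}$.

In any other block $b'>b$, the first $s$ indices contribute
\[
\ip{\bm\psi_b}{\bm\psi_{b'}}\,\rho^{pb'+1}\sum_{i'<s}\rho^{i'}\ip{\bm\omega_i}{\bm\omega_{i'}}
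=\ip{\bm\psi_b}{\bm\psi_{b'}}\,\rho^{pb'+i+1}\Big(\mathbf 1_{\{i<s\}}-\sum_{i'<s}\nu_{i'}^2\Big),
\]
where we used $\rho^{i'}\nu_i=\rho^i\nu_{i'}$. This vanishes when the block is complete, that is, when $s=p$. At most one such block is incomplete, and by \eqref{eq:coh} it contributes at most $p^{-1/2}\rho^{k+1}$ in absolute value.

The whole sum is thus at most $\eta\rho^{k+1}$ in absolute value. If $j\le k+J+1$, it is zero by orthonormality. Otherwise $\eta\rho^{k+1}\le(1-\rho^J)\rho^{k+1}\le\rho^{k+1}-\rho^j$. This proves (a).

\medskip\noindent\underline{Property (b).} Let $k$ belong to group $G$. Take the $4p^2$ vectors $\bm t_l$ of groups $G$ and $G+1$, together with the $4p^2-4p$ vectors $\bm\chi_b$ that these groups do not use. They form an orthonormal basis of $F$. For each $l<k$ in group $G$, replace the pair $\bm t_l,\bm t_{l+J}$ by $(\bm t_{l+J}\pm\bm t_l)/\sqrt2$. Call the resulting basis $\mathcal G_k$. It contains $\bm t_k$. We check the coordinates of $\bm z=\bm z_j-\bm z_k$.

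The coordinates along the $\bm\chi_b$ are nonnegative because all $\nu_i$ are positive. By periodicity they are positive when $j=\infty$.

Let $l\ge k$ belong to group $G$ or $G+1$. If $j\le l$, then $\ip{\bm t_l}{\bm z}=0$. If $j>l$, orthonormality and (a) give
\begin{equation}\label{eq:pos}
\ip{\bm t_l}{\bm z}=\rho^{l+1}+\ip{\bm t_l}{\bm z_j-\bm z_{l+1}}\ge(1-\eta)\rho^{l+1}>0.
\end{equation}

Finally, let $l<k$ belong to group $G$. If $j\le l+J$, then $\ip{\bm t_l}{\bm z}=\ip{\bm t_{l+J}}{\bm z}=0$. If $j>l+J$, we use $\eta\le\frac14$, $\rho^J\ge\frac12$ and \eqref{eq:pos} to obtain
\[
|\ip{\bm t_l}{\bm z}|=|\ip{\bm t_l}{\bm z_j-\bm z_{l+1}}|\le\eta\rho^{l+1}<(1-\eta)\rho^{l+J+1}\le\ip{\bm t_{l+J}}{\bm z}.
\]
In this case both rotated coordinates are positive. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:realize}}

Condition \eqref{eq:m} implies $\delta^2<\lambda<1/4$. We work in $W\oplus F\oplus\R^2$. Let $\bm o_0,\bm o_1$ be the canonical basis of $\R^2$, with indices read modulo $2$. For a small $\gamma\in(0,1)$ to be fixed later, put
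\[
\bm\tau_j=-\gamma^{j+1}\bm o_j-\gamma^{j+2}\bm o_{j+1},\qquad\bm\tau_\infty=0,\qquad\bm c^j=\delta\bm z_j+\bm\tau_j .
\]
For finite $j$, both coordinates of $\bm\tau_j$ are negative and nondecreasing in $j$. With $\mathcal J=\{0,\dots,K,\infty\}$, define
\[
\PP^0=\conv\bigcup_{j\in\mathcal J}(\bm c^j+\rho^j\Sigma),\qquad\bm v^*=\bm c^\infty .
\]
Let $\OO^k$ be the nonnegative orthant with apex $\bm c^k$ for the basis that consists of the $\bm u_i(\bm t_k)$, the vectors of $\mathcal G_k\setminus\{\bm t_k\}$, and $\bm o_0,\bm o_1$. Put $\PP^k=\PP^0\cap\OO^0\cap\dots\cap\OO^{k-1}$.

For $j>k$, property (a) gives $\ip{\bm t_k}{\bm z_j-\bm z_k}\ge\rho^j$. Together with (b) and $\ip{\bm w_i}{\bm w_l}\ge-\delta^2$, this shows that $\bm c^j+\rho^j\Sigma\subset\OO^k$. By (b), $\bm v^*$ is interior to $\OO^k$. In particular, $\PP^k\supset\bm c^k+\rho^k\Sigma$ for $k\le K$. By Lemma~\ref{lem:MEB}, it now suffices to prove that $\PP^k\subset\B(\bm c^k,\rho^k)$ for $k\le K$.

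Write $\bm x\in\PP^k$ as a convex combination $\sum_{j\in\mathcal J}\pi_j\bm x_j$ with $\bm x_j\in\bm c^j+\rho^j\Sigma$. Put $h_j=\ip{\bm t_{k-1}}{\bm z_j-\bm z_{k-1}}$ if $k\ge1$, and $h_j=\rho^j$ if $k=0$. Clearly $\|\bm x_W\|\le\sum\pi_j\rho^j$. We also have $\|\bm x_W\|\le\sum\pi_jh_j$. For $k\ge1$ this follows from $\bm x\in\OO^{k-1}$ and Lemma~\ref{lem:simplex}(ii). Hence
\[
\|\bm x_W\|\le\sum_j\pi_js_j,\qquad s_j=(1-\lambda)\rho^j+\lambda h_j .
\]
By convexity,
\begin{equation}\label{eq:Phi}
\|\bm x-\bm c^k\|^2-\rho^{2k}\le\sum_j\pi_j\big(\Phi_j+\|\bm\tau_j-\bm\tau_k\|^2\big),\qquad
\Phi_j=s_j^2+\delta^2\|\bm z_j-\bm z_k\|^2-\rho^{2k}.
\end{equation}
The numbers $\Phi_j$ do not depend on $\gamma$. Since $h_k=\rho^k$, we have $\Phi_k=0$. If $k\ge1$, then $h_{k-1}=0$ and $\Phi_{k-1}=\rho^{2k}(\delta^2-\lambda)<0$.

Let $j>k$ and $\Gamma=\rho^{2k}-\rho^{2j}$. We have $|h_j-\rho^k|\le\rho^k-\rho^j$, by (a) if $k\ge1$ and by definition if $k=0$. So $h_j^2\le\rho^{2k}+3\Gamma$, and
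\[
s_j^2\le(1-\lambda)\rho^{2j}+\lambda h_j^2\le\rho^{2k}-(1-4\lambda)\Gamma .
\]
Property (a) also gives
\[
\|\bm z_j-\bm z_k\|^2=\sum_{k\le l<j}\big(\rho^{2l+2}+2\rho^{l+1}\ip{\bm t_l}{\bm z_j-\bm z_{l+1}}\big)\le\frac{(1+2\eta)\rho^2\Gamma}{\lambda}.
\]
By \eqref{eq:m}, it follows that $\Phi_j\le-\lambda(1-4\lambda)\Gamma<0$.

The indices $j\le k-2$ are controlled by the last two coordinates. The number $\ip{\bm o_k}{\bm\tau_j}$ is at most $-\gamma^{k-1}$ for $j\le k-2$. It equals $-\gamma^{k+1}$ for $j\in\{k-1,k\}$, and it is at most $0$ for $j>k$. The cut $\ip{\bm o_k}{\bm x-\bm c^{k-1}}\ge0$ therefore gives
\[
\sum_{j\le k-2}\pi_j\le\frac{\gamma^2}{1-\gamma^2}\sum_{j>k}\pi_j .
\]

There are finitely many pairs $(j,k)$, and $\bm\tau_j\to0$ as $\gamma\to0$. Hence there is $\zeta>0$ such that, for all small $\gamma$, the coefficient of $\pi_j$ in \eqref{eq:Phi} is at most $-\zeta$ when $j=k-1$ or $j>k$, and at most $1/\zeta$ when $j\le k-2$. It is zero when $j=k$. If in addition $\gamma^2/(1-\gamma^2)\le\zeta^2$, the sum in \eqref{eq:Phi} is nonpositive. \hfill$\Box$

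\subsection{Proof of Theorem~\ref{thm:all}}

By Bertrand's postulate there is a prime $p\in[2d^{2/5},4d^{2/5}]$. Put
\[
\eta=\frac2{\sqrt p},\qquad m=d-(8p^2-4p)-2,\qquad\lambda=\frac{1+3\eta}m,\qquad\rho_d=\sqrt{1-\lambda}.
\]
Then $m=d-O(d^{4/5})$ and $\lambda=(1+O(d^{-1/5}))/d$, so $\rho_d$ has the stated form. Since $\lambda=o(\eta)$, condition \eqref{eq:m} holds for large $d$. Since $p^2\lambda\to0$, we have $\rho_d^{2p^2}\ge1/2$ for large $d$. Using $p^{5/2}\ge4d$, we also have
\[
1-\rho_d^{2p^2}\ge\frac{p^2\lambda}2\ge\frac{p^2}{2d}\ge\eta .
\]
Propositions~\ref{prop:stair} and~\ref{prop:realize} now provide the runs. Taking $K$ with $\rho_d^K\le\epsilon$ gives
\[
Q_{\rm all}(d,\epsilon)\ge\frac{d\ln(1/\epsilon)}{\ln(1/\rho_d)}=\big(2+O(d^{-1/5})\big)d^2\ln(1/\epsilon).
\]
The upper bound is \eqref{eq:upper}. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:fix}}

By Lemma~\ref{lem:MEB}, there is a random point $\bm x^k\in\PP^k$ with mean $\bm c^k$ and $\|\bm x^k-\bm c^k\|=r_k$. Let $V_{k,i}$ be the variance of its $i$th coordinate, so that $\sum_iV_{k,i}=r_k^2$. For $1\le k\le K$ put $\bm\Delta^k=\bm c^k-\bm c^{k-1}$ and $\theta_k=1-r_k^2/r_{k-1}^2$. Since $r_k^2+\|\bm\Delta^k\|^2=\mathbb E\|\bm x^k-\bm c^{k-1}\|^2\le r_{k-1}^2$,
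\begin{equation}\label{eq:energy}
\|\bm\Delta^k\|^2\le r_{k-1}^2-r_k^2=\theta_kr_{k-1}^2 .
\end{equation}
Also $\sum_{k=1}^K\theta_k\le2\ln(r_0/r_K)\le2L$.

After reflecting coordinates, assume that iteration $0$ retains the side $x_i\ge c_i^0$ for every $i$. Let $\mathcal I_k$ be the set of coordinates for which the upper side is retained in all of the iterations $0,\dots,k$. Put
\[
n_k=|\mathcal I_{k-1}\setminus\mathcal I_k|,\qquad D_k=\sum_{i\in\mathcal I_k}(v_i^*-c_i^k).
\]
Then $\sum_kn_k\le d$ and $0\le D_k\le\sqrt d\,r_k$.

\medskip\noindent\underline{Coordinates whose answer has not changed.} For $i\in\mathcal I_{k-1}$ we have $0\le x_i^k-c_i^{k-1}\le r_{k-1}$. Hence $V_{k,i}\le\mathbb E(x_i^k-c_i^{k-1})^2\le r_{k-1}\Delta_i^k$. The sum of $\Delta_i^k$ over $\mathcal I_k$ is at most $D_{k-1}-D_k$. The sum over $\mathcal I_{k-1}\setminus\mathcal I_k$ is at most $\sqrt{n_k}\,\|\bm\Delta^k\|$. By \eqref{eq:energy},
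\begin{equation}\label{eq:split}
1-\theta_k=\frac{r_k^2}{r_{k-1}^2}\le\frac{D_{k-1}-D_k}{r_{k-1}}+\sqrt{n_k\theta_k}+\frac1{r_{k-1}^2}\sum_{i\notin\mathcal I_{k-1}}V_{k,i}.
\end{equation}

\medskip\noindent\underline{Coordinates whose answer has changed.} Let the range of $x_i$ on $\PP^k$ be $[c^k_i-a,\,c_i^k+b]$, and denote its length by $w_{k,i}=a+b$. The inequality of \citet{BD} gives $V_{k,i}\le ab$; it follows from $\mathbb E(x_i^k-c_i^k+a)(b-x_i^k+c_i^k)\ge0$. Since $w_{k+1,i}\le\max\{a,b\}$, we obtain
\[
V_{k,i}\le\tfrac12\big(w_{k,i}^2-w_{k+1,i}^2\big).
\]
If $i\in\mathcal I_{l-1}\setminus\mathcal I_l$, then $c_i^{l-1}\le x_i\le c_i^l$ on $\PP^{l+1}$. Telescoping gives $\sum_{k>l}V_{k,i}\le\frac12(\Delta_i^l)^2$. Each coordinate has at most one such $l$, so by \eqref{eq:energy},
\[
\sum_{k=1}^K\ \sum_{i\notin\mathcal I_{k-1}}V_{k,i}\le\frac12\sum_{l=1}^K\|\bm\Delta^l\|^2\le\frac{r_0^2}2 .
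\]

\medskip\noindent\underline{Summation.} Sum \eqref{eq:split} over $k=1,\dots,K$. The left sides add up to at least $K-2L$. The third terms add up to at most $e^{2L}/2$. The second terms add up to at most $\sqrt{2dL}$ by the Cauchy--Schwarz inequality. For the first terms, summation by parts gives
\[
\sum_{k=1}^K\frac{D_{k-1}-D_k}{r_{k-1}}\le\frac{D_0}{r_0}+\sum_{k=1}^{K-1}\frac{D_k}{r_k}\Big(1-\frac{r_k}{r_{k-1}}\Big)\le\sqrt d\,(1+L).
\]
Combining these bounds proves the proposition. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:example}}

Put $\rho=s/(s+1)$, $\bm c=\rho\bm b=\bm b+\bm e/d$ and $r=\sqrt{1-1/d}$. The points $0$ and $\bm b+\bm e_i$ are at distance $r$ from $\bm c$, and $\|\bm b-\bm c\|=d^{-1/2}\le r$. Let $\mathcal K$ be the cone generated by the points $\bm b+\bm e_i$. We claim that
\[
\mathcal K\cap\{\bm x\ge\bm b\}\subset\B(\bm c,r).
\]
Take a point $\bm x=\sum_i\pi_i(\bm b+\bm e_i)\ge\bm b$ with $\pi_i\ge0$, and put $M=\sum_i\pi_i$. If $M\le1$, then $\bm x\in\PP^0$. If $M>1$, then $\ip{\bm e}{\bm x-\bm b}=1-(M-1)s\le1$, so $\bm x\in\conv\{\bm b,\bm b+\bm e_1,\dots,\bm b+\bm e_d\}$. The claim follows in both cases.

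Suppose $\PP^k=\PP^0\cap\{\bm x\ge\rho^k\bm b\}$, as is true for $k=0$. Scaling the claim by $\rho^k$ gives $\PP^k\subset\B(\rho^k\bm c,\rho^kr)$. The set $\PP^k$ contains the points $\rho^k(\bm b+\bm e_i)$, whose mean is $\rho^k\bm c$. By Lemma~\ref{lem:MEB}, this ball is the MEB. All coordinates of its center $\rho^{k+1}\bm b$ are negative. So the iteration is tie-free and $\PP^{k+1}=\PP^0\cap\{\bm x\ge\rho^{k+1}\bm b\}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:fix}}

The lower bound follows from Proposition~\ref{prop:example} and $\ln(1+1/s)\le1/s$.

For the upper bound, let $0<L\le\frac14\ln d$. Then $2L+1\le e^{2L}\le\sqrt d$. Proposition~\ref{prop:fix} can be applied from any iteration onward. It shows that the radius is reduced by the factor $e^{-L}$ within at most
\begin{equation}\label{eq:window}
\sqrt d\,\big(L+\sqrt{2L}+\tfrac52\big)
\end{equation}
iterations. Take $J=\lceil4\ln(1/\epsilon)/\ln d\rceil$ and $L=\ln(1/\epsilon)/J\le\frac14\ln d$. Either $J=1$ or $L\ge\frac18\ln d$, so $L\ge\Lambda/8$. Using \eqref{eq:window} $J$ times gives
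\[
Q_{\rm fix}(d,\epsilon)\le d^{3/2}\ln(1/\epsilon)\Big(1+\sqrt{\frac2L}+\frac5{2L}\Big)\le d^{3/2}\ln(1/\epsilon)\Big(1+\frac4{\sqrt\Lambda}+\frac{20}\Lambda\Big).
\]
The last assertion follows from Theorem~\ref{thm:LA}. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:PLU}}

The map $\bm v\mapsto u_{\bm v}$ is affine and injective, so either distance is a norm of $\bm v-\bm v^*$. Also $r_k\le\max_{\bm v\in\PP^k}\|\bm v-\bm v^*\|\le2r_k$. Hence $\mathrm{err}_k$ and $r_k$ agree up to positive factors that depend only on the breakpoints.

All three rules commute with translations and positive scalings. Each of our initial polytopes can therefore be placed inside the set $\{\bm v\ge0:\ip{\bm e}{\bm v}\le1\}$ of admissible increment vectors. Theorem~\ref{thm:LA}, Theorem~\ref{thm:all} with $K\to\infty$, and Proposition~\ref{prop:example} give
\[
\varrho_{\rm LA}\ge2^{-1/\lfloor\kappa d\rfloor},\qquad\varrho_{\rm all}\ge\rho_d,\qquad\varrho_{\rm fix}\ge\frac{\sqrt{d-1}}{1+\sqrt{d-1}} .
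\]
Conversely, \eqref{eq:known} gives $\varrho_{\rm LA}\le\varrho_{\rm all}\le\sqrt{1-1/d}$. Finally, \eqref{eq:window} with $L=\frac14\ln d$ gives $\varrho_{\rm fix}\le\exp(-(1-o(1))/\sqrt d)$. \hfill$\Box$

\end{document}
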